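# The Price of Tractability for Full-Block Circle Criterion Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds, from both sides, the size of a linear matrix inequality (LMI) that approximates the complete set of full-block circle criterion multipliers. The setting is a discrete-time linear plant, with feedthrough allowed, in feedback with $m$ non-repeated sector-bounded nonlinearities. The analysis uses static multipliers and a quadratic storage function. The *loss* of a multiplier class is the worst ratio, over all plants, between the sector radius certified by the complete set and the radius certified by the class. Diagonal multipliers have loss $O(m)$. We prove, with no complexity assumption, that every class described by an LMI of size $N$ has loss $\Omega(m/\log^{14}(N+m))$. Diagonal multipliers are therefore optimal, up to a polylogarithmic factor, among all classes of polynomial size. In the other direction, we prove that a Pólya-type class of degree $2\le d\le m$ has loss $O(m/\sqrt d)$, whatever the order and conditioning of the plant. Hence a loss $2\le\rho\le m$ is attainable at quasi-polynomial size if and only if $m/\rho$ is at most polylogarithmic in $m$. We also show that two existing relaxations of exponential size have loss of order $m$. All lower bounds use plants with algebraic loops.

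## I. Introduction

This paper studies the trade-off between computation and conservatism in the analysis of a linear plant in feedback with $m$ sector-bounded scalar nonlinearities. The standard test combines a dissipation inequality with a quadratic constraint (QC) on the nonlinearities. The matrix of the QC, called the multiplier, is a decision variable that ranges over a chosen class.

Diagonal multipliers form the classical class. Full-block multipliers [2]–[5] form the largest one, but they are defined by infinitely many inequalities. Biertümpfel, Hu, Dullerud and Seiler [1] recently described this complete set by $4^m$ copositivity conditions. They implement it by replacing each copositive matrix with the sum of a positive semidefinite and a nonnegative matrix. Their example shows certified margins that improve as the LMI grows. This raises a quantitative question: how much of the full-block margin can an LMI of a given size recover?

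Our main results, in Section IV, answer this question up to the value of an exponent. Let $N(m,\rho)$ be the size of the smallest LMI class that, for every plant, certifies at least $1/\rho$ times the sector radius certified by the complete set. For $2\le\rho\le m$ we prove

$$c\exp\big((m/\rho)^{1/14}\big)-m\ \le\ N(m,\rho)\ \le\ m^{C(m/\rho)^2},\tag{1}$$

with absolute constants $c,C>0$. The lower bound (Theorem 1) allows arbitrary auxiliary variables. It also applies to LMIs in the Lyapunov matrix that are designed for a single plant. The upper bound comes from explicit classes that preserve the storage function and the gain bound (Theorems 2 and 3). Section V shows that the vertex relaxation and the relaxation implemented in [1] both lose a factor of order $m$. In contrast, for large $m$, Theorem 2 attains a factor $O(\sqrt m)$ with fewer than $2^m$ semidefinite blocks of order $2m$.

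The closest earlier results are as follows.

- Without feedthrough, the matrix cube theorem [6] gives a small LMI that loses at most $\pi/2$. Feedthrough, which is present in the example of [1], is thus essential to our lower bounds.
- Bounds linear in $m$ are known for diagonal scalings and related relaxations [7], [8].
- For a fixed plant, Boyd and Yang [9] reduce quadratic stability to $2^m$ vertex inequalities.
- Pólya and sum-of-squares relaxations are asymptotically exact [10], [11], and gridding has error bounds that depend on the data [12]. We know of no earlier plant-independent guarantee that improves with the degree in the range $d\le m$.
- Toker [13] proved that the real/mixed structured singular value is NP-hard to approximate within $m^{1-\varepsilon}$, and Fu [14] strengthened this using repeated parameters. These are conditional statements about algorithms. Theorem 1 is an unconditional statement about LMIs. It rests on the semidefinite rank bound of Lee, Raghavendra and Steurer [15].

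**Notation:** $\mathbb S^n$ denotes the real symmetric $n\times n$ matrices, and $M[z]:=z^\top Mz$. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. For $g\in\mathbb R^m$, let $D_g:=\operatorname{diag}(g)$ and $Z_g:=\begin{bmatrix}I\\ D_g\end{bmatrix}$. A polynomial is multi-affine if it is affine in each scalar variable. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## II. Problem Formulation

Consider a plant $G$ of arbitrary order,

$$\begin{aligned}x^+&=Ax+B_1w+B_2u,\\ v&=C_1x+D_{11}w+D_{12}u,\\ y&=C_2x+D_{21}w+D_{22}u,\end{aligned}\tag{2}$$

where $v,w\in\mathbb R^m$ and $w_i=\phi_i(v_i)$. After a loop shift, each $\phi_i$ lies in a symmetric sector $[-r,r]$. The possible input/output pairs and the complete set of multipliers are

$$\mathcal G_r:=\{(v,w): |w_i|\le r|v_i|\ \ \forall i\},\qquad \mathcal M_{\rm fb}(r):=\{M\in\mathbb S^{2m}: M[z]\ge0\ \ \forall z\in\mathcal G_r\}.$$

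Let $L(P,M,\gamma^2)$ be the matrix of the quadratic form

$$(x,w,u)\mapsto P[x^+]-P[x]+|y|^2-\gamma^2|u|^2+M[(v,w)].$$

Suppose that $P\succeq0$, $M\in\mathcal M_{\rm fb}(r)$ and $L(P,M,\gamma^2)\prec0$. Then every well-posed interconnection with nonlinearities in the sector $[-r,r]$ is stable, with induced $\ell_2$ gain below $\gamma$ [1]. Rescaling $v$ changes any radius to $1$, so we compare classes $\mathcal M\subset\mathcal M_{\rm fb}(1)$.

**Definition 1 (Certificate).** A class $\mathcal M$ *certifies* $(P,\gamma)$ for $G$ if $P\succeq0$, $\gamma>0$ and $L(P,M,\gamma^2)\prec0$ for some $M\in\mathcal M$. It certifies $G$ if it certifies some such pair.

**Definition 2 (Loss).** Let $\mathcal M\subset\mathcal M_{\rm fb}(1)$ and $\rho\ge1$. The class has *loss at most $\rho$* if it certifies every plant that $\mathcal M_{\rm fb}(\rho)$ certifies. It has *strong loss at most $\rho$* if, for every plant, it certifies every pair $(P,\gamma)$ that $\mathcal M_{\rm fb}(\rho)$ certifies.

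**Definition 3 (Size).** A set has an *LMI description of size $N$* if it is a projection of the solution set of finitely many linear equations and one non-strict $N\times N$ LMI. The coefficients may be any real numbers. The orders of several LMIs are added.

Our lower bounds concern loss, and our upper bounds concern strong loss, so all results hold for both notions. In the plants used for lower bounds, the matrices attached to $u$ and $y$ are zero. We omit $u$, $y$ and $\gamma$ for these plants.

## III. Background

This section recalls the classes compared in [1], two standard facts about multipliers, and the result of [15].

### A. QCs for Sector-Bounded Nonlinearities

The diagonal class $\mathcal M_{\rm d}$ consists of the forms $\sum_i\lambda_i(v_i^2-w_i^2)$ with $\lambda_i\ge0$. The vertex class $\mathcal M_{\rm c}$ consists of those $M$ whose lower right $m\times m$ block is negative definite and for which $Z_g^\top MZ_g\succeq0$ for all $g\in\{\pm1\}^m$.

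For the sector $[-1,1]$, the piecewise linear function of [1] is the absolute value. Its increments are

$$z=(\bar\Gamma\bar s-\hat\Gamma\hat s,\ \bar s-\hat s),\tag{3}$$

where $\bar s,\hat s\ge0$ and $\bar\Gamma,\hat\Gamma$ are diagonal sign matrices. These increments fill $\mathcal G_1$. Thus $M\in\mathcal M_{\rm fb}(1)$ exactly when $M[z]$ is copositive in $(\bar s,\hat s)$ for all $4^m$ choices of signs. We write $\mathcal M_{\rm pn}$ for the class in which each of these matrices is the sum of a positive semidefinite and an entrywise nonnegative matrix.

### B. Complete and Diagonal Multipliers

The first lemma is the full-block S-procedure [2], [3].

**Lemma 1.** Let $P\succeq0$ and $\gamma>0$. Suppose $L(P,0,\gamma^2)[\xi]<0$ for every nonzero $\xi=(x,w,u)$ whose pair $(v,w)$ lies in $\mathcal G_\rho$. Then $\mathcal M_{\rm fb}(\rho)$ certifies $(P,\gamma)$.

*Proof.* Write $(v,w)=J\xi$ and $\Theta=-L(P,0,\gamma^2)$. By compactness, there are $\kappa,\eta>0$ such that $\Theta[\xi]+\kappa|z-J\xi|^2\ge2\eta|\xi|^2$ for all $\xi$ and all $z\in\mathcal G_\rho$. Define

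$$M[z]:=\min_\xi\big(\Theta[\xi]-\eta|\xi|^2+\kappa|z-J\xi|^2\big).$$

The case $z=0$ shows that the minimized function is strictly convex in $\xi$, so $M$ is a quadratic form. It is nonnegative on $\mathcal G_\rho$, and $M[J\xi]\le\Theta[\xi]-\eta|\xi|^2$. ∎

The second lemma follows the Gaussian rounding argument of [8].

**Lemma 2.** If $M\in\mathcal M_{\rm fb}(61m)$, then $M\succeq M'$ for some $M'\in\mathcal M_{\rm d}$. In particular, $\mathcal M_{\rm d}$ has strong loss at most $61m$.

*Proof.* The sum of $\mathcal M_{\rm d}$ and the semidefinite cone is closed. If $M$ is outside this sum, separation gives a centered Gaussian vector $z=(v,w)$ with $\mathbb E M[z]<0$ and $\mathbb Ew_i^2\le\mathbb Ev_i^2$ for all $i$.

The centered Gaussian quadratic form $Y=M[z]-\mathbb EM[z]$ satisfies $\mathbb EY^4\le15(\mathbb EY^2)^2$. Hölder's inequality gives $(\mathbb E|Y|)^2\ge\mathbb EY^2/15$. Applying Cauchy–Schwarz to the negative part of $Y$ then gives $\Pr(Y\le0)\ge1/60$.

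Let $\rho=61m$. If $v_i$ is not identically zero, the angle in $L^2$ between $\rho v_i+w_i$ and $\rho v_i-w_i$ is at most $2\arcsin(1/\rho)$. These variables therefore have opposite signs with probability at most $\frac2\pi\arcsin(1/\rho)\le1/\rho$. Hence $\Pr(z\notin\mathcal G_\rho)\le1/61$. Some $z\in\mathcal G_\rho$ then has $M[z]<0$, a contradiction. ∎

### C. Semidefinite Rank

The *semidefinite rank* of a nonnegative matrix is the least $n$ such that its entries can be written as $\operatorname{tr}(U_iV_j)$ with positive semidefinite $n\times n$ matrices $U_i,V_j$. It is subadditive, and positive row scalings do not change it.

Suppose a set has an LMI description of size $N$. Take finitely many of its points and finitely many linear functions that are nonnegative on it. The matrix of their values has semidefinite rank at most $N+1$ [16]. This follows from semidefinite duality after restricting the LMI to its minimal face.

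A *pseudo-density of degree $d$* is a function $D:\{\pm1\}^\ell\to\mathbb R$ with $\mathbb ED=1$ and $\mathbb E[Dp^2]\ge0$ for all polynomials $p$ of degree at most $d/2$. Here $\mathbb E$ is the uniform average.

**Lemma 3** ([15], Sections 3 and 5 of the full version).

(a) Let $f:\{\pm1\}^\ell\to[0,1]$, $0<\varepsilon\le1$ and $n\ge2\ell$. Suppose $\mathbb E[Df]<-\varepsilon$ for a pseudo-density $D$ of degree $d$. Consider the matrix with entries $f(\sigma_S)$, indexed by $\ell$-element sets $S\subset\{1,\dots,n\}$ and by $\sigma\in\{\pm1\}^n$. Its semidefinite rank is at least

$$\Big(\frac{c\,\varepsilon n}{d\ell^2\|D\|_\infty\log n}\Big)^{d/4}\Big(\frac{\varepsilon}{\|D\|_\infty}\Big)^{3/2}\sqrt{\mathbb Ef}.$$

(b) For odd $\ell\ge3$, there is a pseudo-density $D$ of degree $\ell$ with $\|D\|_\infty\le\ell^{3/2}$ and $\mathbb E\big[D(\sigma)(\sum_i\sigma_i)^2\big]=0$.

The pseudo-density in (b) originates in the work of Grigoriev [17].

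## IV. Main Results

We first build a linear interconnection in which many narrow sectors act as one wide sector. It yields the lower bound. We then construct the classes that give the upper bound.

### A. A Chain of Sectors

Fix $\rho\ge1$. A *chain of length $k$* has a scalar input $V$, a scalar output $W$, and $k$ nonlinear channels, connected by

$$W=\frac12\sum_{l=1}^kw_l,\qquad v_l=\frac1{2\rho}\Big(2V+\sum_{j<l}w_j-\sum_{j>l}w_j\Big).\tag{4}$$

The skew-symmetric sign pattern in (4) is a known extremal example in Rump's theory of the sign-real spectral radius [7].

**Lemma 4.** Let $w_l=\delta_lv_l$ with $|\delta_l|\le\rho$. For each $V$, the equations (4) have a unique solution, and $|W|\le|V|$. If every $\delta_l$ equals the same sign $\sigma\in\{\pm1\}$, then $W=\sigma\theta V$, where $\theta>0$ depends only on $k,\r$-independent data $(k,\rho)$ and satisfies $\theta^2\ge1-4e^{-k/\rho}$.

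*Proof.* Put $s_l=V-W+\sum_{j\le l}w_j$. Then (4) is equivalent to

$$w_l=s_l-s_{l-1},\quad 2\rho v_l=s_l+s_{l-1},\quad 2V=s_k+s_0,\quad 2W=s_k-s_0.\tag{5}$$

Thus $s_l=s_{l-1}(2\rho+\delta_l)/(2\rho-\delta_l)$. All these ratios are positive, so $V$ determines every $s_l$. Moreover,

$$W=V\tanh\Big(\sum_l\operatorname{artanh}\frac{\delta_l}{2\rho}\Big).$$

Hence $\theta\ge\tanh(k/2\rho)$. Finally, $\tanh^2t\ge1-4e^{-2t}$ for $t\ge0$. ∎

For $k\gg\rho$, widening the sectors from radius $1$ to radius $\rho$ therefore has almost no effect on the range of gains from $V$ to $W$.

### B. A Lower Bound for All LMI Descriptions

**Theorem 1.** There is an absolute constant $c>0$ such that the following hold for all $m\ge2$ and $\rho\ge1$.

(a) If a class with loss at most $\rho$ has an LMI description of size $N$, then

$$N+m\ge c\exp\big((m/\rho)^{1/14}\big).\tag{6}$$

(b) There is a single plant with $m$ channels for which (6) holds for every LMI description of a set $\mathcal P$ with these two properties:

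- $\mathcal P$ contains every $P$ certified by $\mathcal M_{\rm fb}(\rho)$.
- Every $P\in\mathcal P$ satisfies $P[x^+]\le P[x]$ whenever $(v,w)\in\mathcal G_1$.

*Proof.* We may assume that $m/\rho$ is large. Let $\ell$ be the largest odd integer not exceeding $(m/\rho)^{1/14}$. Set $n=\lceil\ell^{20/3}\rceil$ and $k=\lceil\rho\ln(8\ell^2)\rceil$, so that $\theta^2\ge1-1/(2\ell^2)$.

*The plants.* Use one chain of length $k$ for each $i\le n$ and one for each pair $i<j\le n$. This takes at most $n^2k\le m$ channels. Any remaining channels have $v=0$ and do not affect the plant. For an edge set $\mathcal E$ and $\kappa>0$, define a plant with scalar state by

$$V_i=x,\qquad V_{ij}=\tfrac12(W_i-W_j),\qquad x^+=\frac1\kappa\sum_{ij\in\mathcal E}W_{ij}.\tag{7}$$

Let $\operatorname{cut}_{\mathcal E}(\sigma)$ count the edges with $\sigma_i\ne\sigma_j$, and let $\operatorname{mc}(\mathcal E)$ be its maximum.

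Suppose $(v,w)\in\mathcal G_\rho$. By Lemma 4, $x=0$ forces $w=0$. Also $|W_i|\le|x|$ and $|W_{ij}|\le|W_i-W_j|/2$. A convex function on a cube is maximized at a vertex, so $|x^+|\le\operatorname{mc}(\mathcal E)|x|/\kappa$. By Lemma 1, $\mathcal M_{\rm fb}(\rho)$ certifies (7) whenever $\kappa>\operatorname{mc}(\mathcal E)$.

Next fix $\sigma\in\{\pm1\}^n$ and set $x=1$. Give chain $i$ the gain $\sigma_i$ and chain $ij$ the gain $\sigma_i$ as well. The resulting signals $z_\sigma=(v_\sigma,w_\sigma)\in\mathcal G_1$ do not depend on $\mathcal E$ or $\kappa$. They give

$$x^+=\theta^2\operatorname{cut}_{\mathcal E}(\sigma)/\kappa.\tag{8}$$

*A matrix of large rank.* Let $\mathcal E_S$ be the complete graph on an $\ell$-element set $S$. Choose $\kappa=\theta^2(\ell^2-\frac12)/4$. This exceeds $\operatorname{mc}(\mathcal E_S)=(\ell^2-1)/4$. By (8), $1-(x^+)^2=f(\sigma_S)$, where

$$f(\tau):=1-\left(\frac{\ell^2-(\sum_i\tau_i)^2}{\ell^2-1/2}\right)^2\in\Big[\frac1{2\ell^2},\,1\Big].$$

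Take $D$ from Lemma 3(b). For $\ell\ge5$, every quadratic $p$ satisfies $\mathbb E[Dp^2]\ge(\mathbb E[Dp])^2$. Therefore

$$\mathbb E[Df]\le1-\Big(\frac{\ell^2}{\ell^2-1/2}\Big)^2<-\ell^{-2}.$$

By Lemma 3(a), the matrix $(f(\sigma_S))$ has semidefinite rank at least

$$c\,\ell^{-7}\Big(\frac{cn}{\ell^{13/2}\log n}\Big)^{\ell/4}\ge e^{2\ell}\tag{9}$$

for large $\ell$.

*Part (a).* The class certifies the plant for each $S$, with some multiplier $M_S$ and scalar $P_S\ge0$. Evaluating the LMI at $(x,w)=(1,0)$ shows that $P_S>0$. By the definition of $L$,

$$P_Sf(\sigma_S)=M_S[z_\sigma]+\big(-L(P_S,M_S)\big)[(1,w_\sigma)].$$

Each function $M\mapsto M[z_\sigma]$ is nonnegative on the class. Thus the first matrix on the right has semidefinite rank at most $N+1$. The second has semidefinite rank at most $m+1$. Now (9) gives $N+m+2\ge e^{2\ell}$, which implies (6).

*Part (b).* Keep the chains and their inputs. Use the state $(x,\zeta)$ with dynamics $x^+=0$ and $\zeta_{ij}^+=W_{ij}$. This plant does not depend on $S$. For small $\eta>0$, Lemma 1 shows that $\mathcal P$ contains all the forms

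$$P_S[(x,\zeta)]=x^2+\kappa^{-2}\Big(\sum_{ij\in\mathcal E_S}\zeta_{ij}\Big)^2+\eta|\zeta|^2.$$

The signals $z_\sigma$ take the state $(1,0)$ to a state $(0,\zeta_\sigma)$. The linear function $P\mapsto P[(1,0)]-P[(0,\zeta_\sigma)]$ is nonnegative on $\mathcal P$. Its value at $P_S$ is $f(\sigma_S)-\eta|\zeta_\sigma|^2$. So $(f(\sigma_S))$ has semidefinite rank at most $N+2$, and (9) applies again. ∎

The same plants give a counterpart of the hardness result in [13].

**Corollary 1.** Fix $0<\varepsilon<1$. For first-order plants with feedthrough, it is NP-hard to distinguish those certified by $\mathcal M_{\rm fb}(m^{1-\varepsilon})$ from those that fail to be asymptotically stable for some constant gains in $\{\pm1\}^m$.

*Proof.* Deciding whether $\operatorname{mc}(\mathcal E)\ge t$ is NP-hard. Build (7) with $\kappa=t-\frac12$, an integer $\rho$, and $k=\rho\lceil\log_2(8t)\rceil$. If $\operatorname{mc}(\mathcal E)<t$, the plant is certified at radius $\rho$. Otherwise $\theta^2t\ge\kappa$, so (8) gives a closed-loop pole at least $1$. The ratio $m/\rho$ is polynomial in $n$ and independent of $\rho$. Hence a polynomially large $\rho$ ensures $\rho\ge m^{1-\varepsilon}$. ∎

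### C. A Hierarchy with a Plant-Independent Guarantee

Let $\mathcal H_d$ be the set of $M\in\mathbb S^{2m}$ that admit a polynomial identity

$$Z_\delta^\top MZ_\delta=\sum_\pi\pi(\delta)\,Z_\delta^\top Q_\pi Z_\delta,\qquad Q_\pi\in\mathbb S^{2m},\ Q_\pi\succeq0.\tag{10}$$

Here $\pi$ ranges over the products of at most $d$ factors $1\pm\delta_i$. This is a certificate of Pólya–Handelman type; compare [10]. Clearly $\mathcal H_d\subset\mathcal M_{\rm fb}(1)$, and $\mathcal H_d$ has an LMI description of size $2m\binom{2m+d}{d}$. For $d\ge2$ it contains $\mathcal M_{\rm d}$.

We will read the products $\pi(\delta)$ as probabilities of sparse random samples of $\delta$. One sample selects a negative subspace of $M$. A second sample estimates a quantity that vanishes when $w=D_\delta v$. Exchanging coordinates between the samples then produces positive semidefinite coefficients.

Call $M$ *admissible* if it has $m$ negative eigenvalues and is positive on $\mathcal G_\rho\setminus\{0\}$. Fix an admissible $M$, and assume

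$$q:=m/\rho\ge1.$$

Let $g,h\in[-\rho,\rho]^m$. The form $M$ has inertia $(m,m)$ and is positive definite on the range of $Z_g$. It is therefore negative definite on the $m$-dimensional space $\mathcal N_g:=\ker Z_g^\top M$. Thus every $z$ splits uniquely as $z_++z_-$ with $z_+\in\operatorname{range}Z_h$ and $z_-\in\mathcal N_g$. Define

$$F(g,h):=\det(Z_g^\top MZ_h),\qquad \Psi(g,h)[z]:=M[z_+]-M[z_-]=M[z]-2z^\top Mz_-,\tag{11}$$

and put $\Psi_0:=\Psi(0,0)$.

**Lemma 5.** On $[-\rho,\rho]^{2m}$ we have $F>0$, $\Psi\succeq0$ and $\Psi(g,g)\succeq\pm M$. Both $F$ and $F\Psi$ are multi-affine in $(g,h)$.

*Proof.* The splitting shows that $F$ never vanishes, and $F(0,0)>0$. The signs of $M$ on the two subspaces give $\Psi\succeq0$. When $g=h$, we have $M[z]=M[z_+]+M[z_-]$, so $\Psi(g,g)\succeq\pm M$.

In $Z_g^\top MZ_h$, the variable $g_i$ enters only row $i$, and $h_j$ enters only column $j$, both affinely. Hence $F$ is multi-affine. So is $Z_h\operatorname{adj}(Z_g^\top MZ_h)Z_g^\top$, because the cofactor that multiplies column $j$ of $Z_h$ and column $i$ of $Z_g$ involves neither $h_j$ nor $g_i$. Finally,

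$$\Psi[z]=2z^\top Mz_+-M[z],\qquad Fz_+=Z_h\operatorname{adj}(Z_g^\top MZ_h)Z_g^\top Mz.\qquad∎$$

We interpolate from the vertices, an idea related to the vertex argument of [9]. For $\Omega=F$ or $\Omega=F\Psi$,

$$\Omega(\zeta)=\sum_{\nu\in\{\pm1\}^{2m}}\Omega(\rho\nu)\chi_\nu(\zeta),\qquad\chi_\nu(\zeta):=\prod_{i=1}^{2m}\frac{1+\nu_i\zeta_i/\rho}{2}.\tag{12}$$

All coefficients $\Omega(\rho\nu)$ are positive semidefinite. If $|\zeta_i|\le\rho/2$ for all $i$ and $\sum_i|\zeta_i|\le16m$, comparing each $\chi_\nu(\zeta)$ with $\chi_\nu(0)$ gives

$$e^{-Cq}\,\Omega(0)\preceq\Omega(\zeta)\preceq e^{Cq}\,\Omega(0).\tag{13}$$

For the rest of this subsection, $k$ is an integer with $C_0q^2\le k\le m$. Here $C_0$ is a large absolute constant, and the constants $C$ below do not depend on it. Call $(g,h)$ *sparse* if its entries lie in $\{0,\pm m/k\}$ and at most $8k$ of them are nonzero. Note that $m/k=\rho q/k\le\rho/C_0$. Define

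$$\Xi(g,h):=M+\frac{F(g,h)}{F(g,g)}\big(\Psi(g,h)-M\big).$$

**Lemma 6.** Let $(g,h)$ be sparse. Exchange $g_i$ and $h_i$ with probability $1/2$, independently for each $i$. The mean of $\Xi$ over these exchanges is $\succeq e^{-Cq}\Psi_0$.

*Proof.* Let $\bar g=(g+h)/2$. The exchanged pair is $g'_i=\bar g_i+\sigma_i(g_i-h_i)/2$ and $h'_i=\bar g_i-\sigma_i(g_i-h_i)/2$, with independent uniform signs $\sigma_i$. Set

$$U_\nu:=\frac{\chi_\nu(g',h')}{\chi_\nu(\bar g,\bar g)},\qquad U'_\nu:=\frac{\chi_\nu(g',g')}{\chi_\nu(\bar g,\bar g)}.$$

Each of these is a product, over at most $8k$ indices, of terms $(1+\alpha_i\sigma_i)(1+\beta_i\sigma_i)$ with $|\alpha_i|,|\beta_i|\le2q/k$. In a ratio of two such products, the terms linear in $\sigma_i$ average to zero. Each factor of the ratio therefore has mean at most $1+Cq^2/k^2$. By independence, the ratio has mean at most $e^{Cq^2/k}\le5/4$.

By (12), $U':=F(g',g')/F(\bar g,\bar g)$ is a convex combination of the $U'_\nu$ with nonrandom weights. Convexity of $t\mapsto1/t$, used in each direction, gives

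$$\frac45\le\frac1{\mathbb E[U'/U_\nu]}\le\mathbb E[U_\nu/U']\le\frac54\qquad\text{for all }\nu.$$

Inserting these bounds into (12), for $F\Psi$ and for $F$, yields

$$\mathbb E\,\frac{(F\Psi)(g',h')}{F(g',g')}\succeq\frac45\Psi(\bar g,\bar g),\qquad\Big|1-\mathbb E\frac{F(g',h')}{F(g',g')}\Big|\le\frac14.$$

Since $\Psi(\bar g,\bar g)\succeq\pm M$, the mean of $\Xi$ is $\succeq\frac12\Psi(\bar g,\bar g)$. Now apply (13) to $F\Psi$ and $F$ at $(\bar g,\bar g)$. ∎

To discard samples that are not sparse, we need a good scaling of the channels. The upper left block of $M$ is positive definite, and its Schur complement is negative definite. Completing the square gives linear coordinates $a,b\in\mathbb R^m$ with

$$M[z]=|a|^2-|b|^2,\qquad v=Xa+Kw,\qquad b=Yw.\tag{14}$$

Here $X$ and $Y$ are invertible, and $\Psi_0[z]=|a|^2+|b|^2$. Multiplying a pair $(v_i,w_i)$ by a positive scalar preserves both $\mathcal G_\rho$ and $\mathcal H_d$. The next lemma adapts Rump's cycle estimate [7].

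**Lemma 7.** After such rescalings, $|K_{ij}|\le6/\rho$, the rows of $X$ have norm at most $6/\sqrt m$, and the columns of $Y$ have norm at most $6\sqrt m/\rho$.

*Proof.* View $\begin{bmatrix}0&\rho Y\\X&\rho K\end{bmatrix}$ as a directed graph on nodes $0,1,\dots,m$. Node $0$ represents the whole first block. Each edge is weighted by the norm of its block.

Suppose all cycles have geometric mean weight at most $t>0$. Then a diagonal similarity makes all weights at most $t$. To obtain it, divide the weights by $t$ and scale node $i$ by the largest product along a walk starting at $i$, including the empty walk. The scale of node $0$ can be normalized to $1$.

Let $t$ be the largest geometric mean of a cycle, and suppose $t>6$. After scaling, some simple cycle has all its weights equal to $t$. If it visits node $0$, compress that node with unit input and output vectors that preserve the weights of its two cycle edges. Restricting to the cycle gives a real $n\times n$ matrix $H$ with $|H_{ij}|\le t$ and $|H_{i,i+1}|=|H_{n1}|=t$.

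Take $|\xi_j|=3^{-j}$. Choose the signs successively so that $H_{i,i+1}\xi_{i+1}$ has the sign of $\sum_{j\le i}H_{ij}\xi_j$. For $i<n$,

$$|(H\xi)_i|\ge t\Big(3^{-i-1}-\sum_{j>i+1}3^{-j}\Big)\ge\frac t6|\xi_i|.$$

Also $|(H\xi)_n|\ge t(\frac13-\frac16)$. Thus $|(H\xi)_i|>|\xi_i|$ for every $i$.

On the channels of the cycle, let $w$ equal $\rho\xi$, and let $w=0$ elsewhere. Let $a$ be the chosen input vector times the entry of $\xi$ at node $0$, or $a=0$ if the cycle avoids that node. This defines a nonzero $z\in\mathcal G_\rho$ with $|b|\ge|a|$, which contradicts admissibility.

Hence all weights can be made at most $6$. Dividing all channels by $\sqrt m$ gives the stated bounds. ∎

**Theorem 2.** There is an absolute constant $C$ such that, for $2\le d\le m$, the class $\mathcal H_d$ has strong loss at most $Cm/\sqrt d$.

*Proof.* Steps 1–4 show that the admissible $M$ fixed above belongs to $\mathcal H_{8k}$. We use the scaling of Lemma 7, so $\|X\|\le6$ and $\|Y\|\le6q$.

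*Step 1: Certified inequalities.* For functions of $(\delta,z)$, write $f_1\sqsubseteq f_2$ if $f_2-f_1$ agrees, on $\{w=D_\delta v\}$, with a sum $\sum_\pi\pi(\delta)Q_\pi[z]$ in which $Q_\pi\succeq0$ and $\deg\pi\le8k$. We must prove $0\sqsubseteq M[z]$.

For a polynomial matrix $R(\delta)$, replace each entry by the sum of the absolute values of its coefficients. Let $\|R\|_*$ be the largest row or column sum of the result. If $\xi$ and $\zeta$ are linear in $z$, then

$$\pm2\xi^\top R(\delta)\zeta\sqsubseteq\|R\|_*(|\xi|^2+|\zeta|^2),\tag{15}$$

using products of degree at most $\deg R$. Indeed, for a monomial $\mu$,

$$\xi_i^2+\zeta_j^2\mp2\mu\xi_i\zeta_j=\tfrac{1+\mu}2(\xi_i\mp\zeta_j)^2+\tfrac{1-\mu}2(\xi_i\pm\zeta_j)^2.$$

The functions $1\pm\mu$ are nonnegative combinations of the allowed products. This follows by induction from

$$2(1\pm\mu\delta_i)=(1+\mu)(1\pm\delta_i)+(1-\mu)(1\mp\delta_i).$$

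*Step 2: Sampling.* Put $p=k/m$. Give each coordinate $g_i$ and $h_i$, independently, the value $\pm1/p$ with weight $p(1\pm\delta_i)/2$, and the value $0$ with weight $1-p$. These weights are polynomials in $\delta$, and each coordinate has mean $\delta_i$. The number of nonzero entries of $g$ has the binomial law $\operatorname{Bin}(m,p)$, which does not depend on $\delta$. By Chernoff's bound, it exceeds $3k$ with probability at most $e^{-k}$.

Let $\mathbb E'$ denote the weighted sum over sparse pairs only. Then $\omega:=\mathbb E'1$ is a constant in $[\frac12,1]$. The weight of a sparse pair is a nonnegative multiple of an allowed product. Exchanging $g_i$ with $h_i$ preserves both the weight and sparsity. Lemma 6 therefore gives

$$e^{-Cq}\Psi_0[z]\sqsubseteq\mathbb E'\,\Xi(g,h)[z].\tag{16}$$

*Step 3: The truncation error.* In the coordinates (14), the range of $Z_g$ is $\{b=T_ga\}$ for a matrix with $\|T_g\|<1$. Consequently,

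$$\mathcal N_g=\{a=T_g^\top b\}=\{v=K_gw\},\qquad K_g:=K+XT_g^\top Y.$$

By Lemma 7, every entry of $K_g$ is at most $42/\rho$ in absolute value. The matrices $Z_g^\top M$ and $[I,-K_g]$ have the same kernel, so $\det(I-D_hK_g)=F(g,h)/F(g,0)$. The $w$-component of $z_-$ is $(I-D_hK_g)^{-1}(w-D_hv)$. Substitution in (11) gives

$$\Xi(g,h)[z]=M[z]-2\,\xi_g^\top A^g(h)(w-D_hv),\tag{17}$$

where

$$A^g(h):=\operatorname{adj}(I-D_hK_g),\qquad\xi_g:=\frac{F(g,0)}{F(g,g)}\,Y^\top(T_ga-b).$$

For sparse pairs, (13) gives $|\xi_g|^2\le e^{Cq}\Psi_0[z]$.

Let $A^g_s$ be the homogeneous part of $A^g$ of degree $s$. Its coefficients are $s\times s$ minors of $K_g$, up to sign. For $s\ge1$, a diagonal entry has at most $\binom ms$ terms, and an off-diagonal entry has at most $\binom m{s-1}$ terms. Hadamard's inequality, used as in Fredholm's theory of determinants, gives

$$\|A^g_s\|_*\le\Big(\tbinom ms+m\tbinom m{s-1}\Big)\Big(\frac{42\sqrt s}\rho\Big)^s\le\Big(\frac{Cq}{\sqrt s}\Big)^s\le\Lambda e^{-s},\qquad\Lambda:=e^{Cq^2}.\tag{18}$$

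The final bound also holds for $A^g_0=I$.

Fix $g$ with $j\le8k$ nonzero entries, and sum over those $h$ for which $(g,h)$ is sparse. This sends a multi-affine monomial of degree $s$ in $h$ to the same monomial in $\delta$, multiplied by

$$\omega_s:=\Pr\big(j+s+\operatorname{Bin}(m-s,p)\le8k\big).$$

The numbers $\omega_s$ are nonincreasing in $s$. Both $A^g(h)$ and $A^g(h)D_h$ are multi-affine, since column $i$ of $A^g(h)$ does not involve $h_i$. On $\{w=D_\delta v\}$, the sum therefore sends $A^g(h)(w-D_hv)$ to $R_g(\delta)w$, where

$$R_g:=\sum_{s=0}^{m-1}(\omega_s-\omega_{s+1})A^g_s,\qquad\deg R_g\le8k-j.$$

Always $\|R_g\|_*\le\Lambda$. If $j\le4k$, then $\omega_k\ge1-e^{-k}$, and splitting the sum at $s=k$ gives $\|R_g\|_*\le2\Lambda e^{-k}$.

Apply (15) to $\xi_g^\top R_gw$, multiply by the weight of $g$, and sum. All degrees remain at most $8k$. The total weight of the vectors with $j>4k$ is a constant not exceeding $e^{-k}$. Thus (16) and (17) imply

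$$e^{-Cq}\Psi_0[z]-3\Lambda e^{-k}\big(e^{Cq}\Psi_0[z]+|w|^2\big)\sqsubseteq\omega M[z].\tag{19}$$

*Step 4: Absorbing the error.* We have $K_0=K$ and $v-Kw=Xa$. Hence

$$\det(I-D_hK)\,w=A^0(h)(w-D_hv)+A^0(h)D_hXa.$$

Multiply by $w^\top$ and sum over $h$ as in Step 3, with $g=0$. Each determinant that occurs is at least $e^{-Cq}$, by (13). This gives

$$e^{-Cq}|w|^2\sqsubseteq w^\top R_0w+w^\top SXa,\qquad S:=\sum_s\omega_{s+1}A^0_s(\delta)D_\delta.$$

Here $\deg S\le8k$, and $\|S\|_*\le2\Lambda$ by (18). For any $\eta>0$, (15) yields

$$e^{-Cq}|w|^2\sqsubseteq(2\Lambda e^{-k}+\Lambda\eta)|w|^2+36\Lambda\eta^{-1}|a|^2.$$

Choose $\eta=e^{-Cq}/(4\Lambda)$. For large $C_0$, the $|w|^2$ terms on the right can be moved to the left, and we obtain $|w|^2\sqsubseteq e^{Cq^2}\Psi_0[z]$. Then (19) becomes

$$\big(e^{-Cq}-e^{Cq^2-k}\big)\Psi_0[z]\sqsubseteq\omega M[z].$$

The coefficient on the left is positive for large $C_0$. Hence $M\in\mathcal H_{8k}$.

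*Step 5: The loss.* Given $d$, set $k=\lfloor d/8\rfloor$. If $k<C_0$, then $d$ is bounded by an absolute constant, and the theorem follows from Lemma 2. Otherwise set $\rho=m\sqrt{C_0/k}$, so that $q\ge1$ and $k=C_0q^2$.

Suppose $P\succeq0$, $M\in\mathcal M_{\rm fb}(\rho)$ and $L(P,M,\gamma^2)\prec0$. Adding a small positive multiple of $I$ to $M$ preserves the LMI and makes $M$ positive on $\mathcal G_\rho\setminus\{0\}$. Setting $x=0$ and $u=0$ in the LMI shows that $M$ is negative definite on $\{v=D_{11}w\}$. So $M$ is admissible and lies in $\mathcal H_{8k}\subset\mathcal H_d$. ∎

For $m\ge20$ and $d=\lfloor m/10\rfloor$, the number of blocks in (10) is at most $(21e)^{m/10}<2^m$, and the strong loss is $O(\sqrt m)$.

### D. Size and Conservatism of Multiplier Classes

Smaller losses can be reached by dividing the sector into cells, as in [12]. The cells should have equal length in the hyperbolic metric of the larger sector. For fixed $m$, the size is then only polylogarithmic in the inverse accuracy.

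**Theorem 3.** For every $\varepsilon>0$ there is a class $\mathcal M$ with $\mathcal M_{\rm fb}(1+\varepsilon)\subset\mathcal M\subset\mathcal M_{\rm fb}(1)$ that has an LMI description of size $3m\lceil31m\ln(1+2/\varepsilon)\rceil^m$.

*Proof.* Put $\rho=1+\varepsilon$ and $n=\lceil31m\ln(1+2/\varepsilon)\rceil$. Divide $[-1,1]$ into $n$ intervals of equal length in the coordinate $\operatorname{artanh}(\delta/\rho)$. Each has half-length at most $1/(62m)$ in that coordinate. For each of the $n^m$ cells $\prod_i[\alpha_i,\beta_i]$, require scalars $\lambda_i\ge0$ such that

$$M[z]\ge\sum_i\lambda_i(w_i-\alpha_iv_i)(\beta_iv_i-w_i)\qquad\text{for all }z\in\mathbb R^{2m}.$$

This defines a subset of $\mathcal M_{\rm fb}(1)$ of the stated size.

Now take $M\in\mathcal M_{\rm fb}(\rho)$ and fix a cell. A hyperbolic rotation of $(\rho v_i,w_i)$ preserves $\rho^2v_i^2-w_i^2$ and translates $\operatorname{artanh}(w_i/\rho v_i)$. Such rotations preserve $\mathcal G_\rho$ and carry the cell to a symmetric sector of radius at most $\rho/(62m)$. After rescaling $v$, Lemma 2 supplies a diagonal multiplier for that sector. Rotating back gives the required $\lambda_i$. ∎

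**Corollary 2.** The bounds (1) hold for $2\le\rho\le m$. In particular:

- Classes of size polynomial in $m$ have loss $\Omega(m/\log^{14}m)$.
- For each fixed $t\ge1$, loss $m/t$ is attainable at polynomial size for $m\ge2t$.
- A loss $2\le\rho(m)\le m$ is attainable at size $\exp((\log m)^{O(1)})$ if and only if $m/\rho(m)\le(\log m)^{O(1)}$.

*Proof.* The lower bound is Theorem 1. For the upper bound, take $d=\lceil C(m/\rho)^2\rceil$ with $C$ large. If $d\le m$, Theorem 2 gives size at most $2m(2m+1)^d$. Otherwise $m\le C(m/\rho)^2$, and Theorem 3 with $\varepsilon=1$ gives size $m^{O(m)}$. The three consequences follow from (1). ∎

## V. Example

Exponential size alone does not guarantee a small loss. This section gives one explicit family of plants on which all three classes implemented in [1] lose a factor of order $m$.

Let $m\ge1000$, $\rho=m/1000$ and $k=\lfloor m/9\rfloor\ge100\rho$. Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$, so that $\sum_ie_ie_i^\top=\frac32I$. Use nine chains of length $k$, leave the remaining channels idle, and define

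$$V_{ij}=e_j^\top x,\qquad x^+=\frac1{\sqrt{17}}\sum_{i,j=1}^3e_iW_{ij}.\tag{20}$$

**Theorem 4.** For $m\ge1000$, the second-order plant (20) is certified by $\mathcal M_{\rm fb}(m/1000)$. It is certified by none of $\mathcal M_{\rm d}$, $\mathcal M_{\rm c}$ and $\mathcal M_{\rm pn}$. Each of these three classes has strong loss at most $61m$.

*Proof.* The class $\mathcal M_{\rm d}$ is contained in $\mathcal M_{\rm pn}$ and in the closure of $\mathcal M_{\rm c}$. Since the LMI is strict, Lemma 2 gives the last claim.

*The complete set.* We have $\sum_i|e_i^\top\zeta|\le2|\zeta|$ for all $\zeta\in\mathbb R^2$. Lemma 4 then gives $|x^+|\le4|x|/\sqrt{17}$ on $\mathcal G_\rho$. So Lemma 1 applies with $P=I$.

*The class $\mathcal M_{\rm pn}$.* Choose $x$ uniformly from $\{e_1,e_2,e_3\}$. Let $\zeta$ be an independent standard Gaussian vector, and set $\sigma_i=e_i^\top\zeta$. In chain $ij$, take $W=0.98\,|V|\sigma_i$ and $w_l=2W/k$ for all $l$. By (4), $v_l=(V+t_lW)/\rho$ with $|t_l|<1$.

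Condition on $x$. Since $0.98/\rho+2/k\le1/\rho$, each quantity $\operatorname{sign}(V)v_l\pm w_l$ has the form $\alpha+\beta\sigma_i$ with $\alpha\ge|\beta|$. The product of any two such quantities has nonnegative mean. Up to a factor $2$, they are the coordinates $\bar s,\hat s$ in (3) for $\bar\Gamma=-\hat\Gamma=\operatorname{diag}(\operatorname{sign}V)$. Therefore $\mathbb EM[z]\ge0$ for every $M\in\mathcal M_{\rm pn}$.

On the other hand, $x^+=2.94\,\zeta/\sqrt{17}$. For every $P\succeq0$,

$$\mathbb EP[x^+]=\frac{2.94^2}{17}\operatorname{tr}P\ge\frac12\operatorname{tr}P=\mathbb EP[x].$$

This rules out $L(P,M)\prec0$ for $\mathcal M_{\rm pn}$, and hence for $\mathcal M_{\rm d}$.

*The class $\mathcal M_{\rm c}$.* Suppose $M\in\mathcal M_{\rm c}$ gives a certificate. Set $x=0$ and excite a single chain by taking $s_l=\cos(\varphi+l\pi/k)$ in (5). After a common rescaling, its signals are

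$$v_l=\cos\varphi_l,\qquad w_l=-\tau\sin\varphi_l,$$

where $\varphi_l=\varphi+(l-\frac12)\pi/k$ and $\tau=2\rho\tan(\pi/2k)\le\frac12$. The LMI forces $M[(v,w)]<0$.

Put $w'_l=-\tau\sin3\varphi_l$. Then $w_l+w_l'=-2\tau\sin(2\varphi_l)\,v_l$, so $(v,w+w')\in\mathcal G_1$. Average over $\varphi\in[0,2\pi]$. The first and third harmonics are orthogonal, so

$$0\le\mathbb EM[(v,w+w')]=\mathbb EM[(v,w)]+\mathbb EM[(0,w')]<0.$$

The last inequality uses the negative lower right block of $M$. This is a contradiction. ∎

## VI. Conclusion

This paper related the size of a multiplier LMI to the fraction of the full-block margin that it recovers in the worst case over plants with feedthrough. Diagonal multipliers lose a factor of order $m$, and no class of polynomial size improves on this by more than a polylogarithmic factor. Larger LMIs can help: degree $d\le m$ in (10) reduces the loss to $O(m/\sqrt d)$, while two existing exponential-size relaxations retain a loss of order $m$.

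The exponents $1/14$ and $2$ in (1) do not match, and the true exponent remains open. The constants have not been optimized, so the results make no claim about the relative merit of these classes for small $m$ or for typical plants.
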